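\documentclass[preprint,1p,times,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{A short proof of a uniqueness condition for the matrix equation
$X-A^*X^{-p}A=Q\;(p>1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The matrix equation $X-A^*X^{-p}A=Q$ with positive definite $Q$ is studied.
For $p>1$, a short self-contained proof is given of J.~Li's sufficient
condition for the existence of a unique positive definite solution. The proof
needs only the weaker condition
$\|A\|^2\le p^p\lambda_{\min}^{p+1}(Q)/(p-1)^{p+1}$, whose constant is best
possible for matrices of order at least two. Li's perturbation bound for $p>1$
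is then derived, under its original hypotheses, from the binomial series. The
same series gives Li's bound for small perturbations in the case $0<p<1$, with
one constant corrected. An example shows that a correction is needed.
\end{abstract}

\begin{keyword}
matrix equation \sep positive definite solution \sep uniqueness \sep
contraction \sep perturbation bound
\end{keyword}
\end{frontmatter}

\section{Introduction}

This paper is concerned with positive definite solutions of
\begin{equation}\label{eq}
X-A^*X^{-p}A=Q,
\end{equation}
where $A$ is a complex matrix of order $n$, $Q$ is Hermitian positive definite
and $p>0$. For the background of Eq.~\eqref{eq} in control, filtering and
network theory, see the references in \cite{Li}.

The case $p=1$ was treated in \cite{FL}, and the case $p=2$, $Q=I$ in
\cite{Zhang}. Hasanov \cite{Has} gave a uniqueness condition for $0<p\le1$, and
Li and Zhang \cite{LZ} showed that no condition is needed for $0<p<1$. For
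$p>1$ there may be several solutions. Write
\[
a=\lambda_{\min}(Q),\quad b=\lambda_{\max}(Q),\quad
\underline\kappa=\lambda_{\min}(A^*A),\quad
\overline\kappa=\lambda_{\max}(A^*A).
\]
The existence and uniqueness theorem of Li \cite[Theorem 3.2]{Li} states that
Eq.~\eqref{eq} with $p>1$ has exactly one positive definite solution if
\begin{equation}\label{old}
\Big((p\overline\kappa)^{\frac1{p+1}}-a\Big)
\left(b+\frac{\overline\kappa}{(p\overline\kappa)^{\frac p{p+1}}}\right)^{p}
<\underline\kappa\le\overline\kappa<\frac{b\,(ap)^p}{(p-1)^{p+1}}.
\end{equation}
The proof in \cite{Li}, which is the only one known to us, works with an
interval $[\beta I,\alpha I]$ whose endpoints are roots of two nonlinear scalar
equations. An analysis of two auxiliary functions gives
$\beta>(p\overline\kappa)^{1/(p+1)}$. The whole matrix part of the argument is
then supplied by an earlier existence and uniqueness theorem, quoted as
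\cite[Lemma 3.1]{Li}.

Our main purpose is to give a direct proof. We show that, once a suitable
multiple of $I$ is subtracted from all matrices, the map
\[
F(X)=Q+A^*X^{-p}A
\]
strictly decreases a weighted Frobenius distance on the whole set $X\ge Q$. So
the numbers $\alpha$, $\beta$ and the quoted theorem are not needed. The tools
are the spectral theorem, Bernoulli's inequality and compactness. Moreover, the
argument uses only the following consequence of \eqref{old}:
\begin{equation}\label{new}
\overline\kappa\le\frac{p^p\,a^{p+1}}{(p-1)^{p+1}}.
\end{equation}

Contraction in a congruence-invariant distance is an established method. It was
used by Bougerol \cite{Bou} for Riccati maps and by Lim \cite{Lim} for equations
with exponents of modulus less than one; Sra \cite{Sra} gives related
inequalities for a divergence. The way in which we obtain a fixed point by
minimization is due to Edelstein \cite{Ed}. What we add is the shift, which
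makes the method work for $p>1$ throughout the range \eqref{new}.

Section 2 contains two lemmas, and Section 3 proves Li's theorem from them. The
later sections are supplements and are not used in that proof. Section 4 gives a
short derivation of the perturbation bound of \cite{Li} for $p>1$. Section 5
does the same for a corrected form of the bound for $0<p<1$. Section 6 contains
examples. The condition numbers and backward errors of \cite{Li} are not
discussed.

Throughout, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius
norm. The extreme eigenvalues of a Hermitian matrix are $\lambda_{\min}$ and
$\lambda_{\max}$, and inequalities between Hermitian matrices refer to the
positive semidefinite order. A solution always means a positive definite
solution.

\section{Preliminaries}

For $U,V>0$ put
\[
D(U,V)=\|U^{-1/2}(U-V)V^{-1/2}\|_F .
\]
This function is continuous and vanishes only for $U=V$. No triangle inequality
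will be used. Up to a constant factor, $D^2$ is the symmetrized
Kullback--Leibler divergence of two centered Gaussian laws. The first lemma is a
case of the monotonicity of that divergence \cite{KL}, and we prove it directly.

\begin{lemma}\label{lem1}
Let $U,V>0$ and $P\ge0$. If $U_1=P+A^*UA$ and $V_1=P+A^*VA$ are positive
definite, then $D(U_1,V_1)\le D(U,V)$.
\end{lemma}

\begin{proof}
Since $A^*UA\le U_1$ and $A^*VA\le V_1$, the matrices $M=U^{1/2}AU_1^{-1/2}$ and
$N=V^{1/2}AV_1^{-1/2}$ have spectral norm at most $1$. Now take Frobenius norms in
\[
U_1^{-1/2}(U_1-V_1)V_1^{-1/2}=M^*\,U^{-1/2}(U-V)V^{-1/2}\,N.\qedhere
\]
\end{proof}

The second lemma introduces the shift. Its proof uses the usual computation of a
Frobenius norm in two eigenbases (see, e.g., \cite{Bha}).

\begin{lemma}\label{lem2}
Let $p>1$ and $t=\frac{p-1}{p+1}$. If $X,Y>tI$ and $X\ne Y$, then
\[
D(X^{-p}+tI,\,Y^{-p}+tI)<D(X-tI,\,Y-tI).
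\]
\end{lemma}

\begin{proof}
Choose orthonormal bases with $Xu_i=x_iu_i$ and $Yv_j=y_jv_j$. For any positive
function $h$ on $(t,\infty)$, computing entries in these bases gives
\begin{equation}\label{sum}
D(h(X),h(Y))^2=\sum_{i,j}
\left(\frac{h(x_i)}{h(y_j)}+\frac{h(y_j)}{h(x_i)}-2\right)|u_i^*v_j|^2 .
\end{equation}
The derivative of $(x-t)(x^{-p}+t)$ is $t\,x^{-p-1}\big(x^{p+1}-(p+1)x+p\big)$,
which is positive for $0<x\ne1$ by Bernoulli's inequality. Hence
\[
1<\frac{y^{-p}+t}{x^{-p}+t}<\frac{x-t}{y-t}\qquad(x>y>t).
\]
Since $r+1/r$ is strictly increasing for $r\ge1$, each nonzero term of
\eqref{sum} for $h(x)=x-t$ becomes strictly smaller for $h(x)=x^{-p}+t$, and
each zero term remains zero. There is a nonzero term because $X\ne Y$.
\end{proof}

\section{Existence of a unique solution of $X-A^*X^{-p}A=Q\;(p>1)$}

If $A=0$, the only solution is $Q$, so let $A\ne0$. For $c>0$, replacing
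$(X,Q,A)$ by $(cX,cQ,c^{(p+1)/2}A)$ preserves Eq.~\eqref{eq} and multiplies
every member of \eqref{old} and \eqref{new} by $c^{p+1}$. In the proofs of this
section we may therefore assume that
\[
\overline\kappa=1/p,\qquad\text{so that \eqref{new} reads}\qquad a\ge1-1/p .
\]

\begin{theorem}\label{thm1}
If $p>1$ and \eqref{new} holds, then Eq.~\eqref{eq} has exactly one positive
definite solution.
\end{theorem}

\begin{proof}
Let $t=\frac{p-1}{p+1}$. Then $a\ge1-1/p=t(1+1/p)$, so $Q>tI$ and
$P=Q-t(I+A^*A)\ge0$. Since
\[
F(X)-tI=P+A^*(X^{-p}+tI)A,
\]
Lemmas \ref{lem1} and \ref{lem2} show that $d(X,Y)=D(X-tI,Y-tI)$ satisfies
\begin{equation}\label{con}
d(F(X),F(Y))<d(X,Y)\qquad(X,Y\ge Q,\ X\ne Y).
\end{equation}
Every solution satisfies $X=F(X)\ge Q$, so there is at most one.

If $X\ge Q$, then $X^{-p}\le a^{-p}I$. Thus $F$ maps the nonempty compact set
$\Omega=\{X:Q\le X\le Q+a^{-p}A^*A\}$ into itself. Let $X$ minimize the
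continuous function $d(X,F(X))$ on $\Omega$. If $F(X)\ne X$, then by \eqref{con}
this function is smaller at $F(X)$, which is impossible. So $X$ is a solution.
\end{proof}

\begin{theorem}[{Li \cite[Theorem 3.2]{Li}}]\label{thm2}
If $p>1$ and \eqref{old} holds, then Eq.~\eqref{eq} has exactly one positive
definite solution.
\end{theorem}

\begin{proof}
With $\overline\kappa=1/p$, condition \eqref{old} gives
\[
(1-a)(b+1/p)^p<1/p\qquad\text{and}\qquad(1-1/p)^{p+1}<ba^p\le b^{p+1}.
\]
The second of these shows that $b+1/p>1$, and then the first shows that
$1-a<1/p$. So \eqref{new} holds and Theorem \ref{thm1} applies.
\end{proof}

\begin{rem}
Under the hypotheses of Theorem \ref{thm1}, the iteration $X_{k+1}=F(X_k)$
converges to the solution $X$ from every $X_0>0$. Indeed, for $k\ge2$ we have
$X_k\in\Omega$, and $d(X_k,X)$ decreases to a limit $\delta$. Any cluster point
$Y$ satisfies $d(Y,X)=\delta=d(F(Y),X)$, so $Y=X$ by \eqref{con}.
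\end{rem}

\section{Perturbation bound for $X-A^*X^{-p}A=Q\;(p>1)$}

We now drop the normalization of Section 3. Let $\widetilde A=A+\Delta A$ and
$\widetilde Q=Q+\Delta Q>0$, and consider
\begin{equation}\label{pert}
\widetilde X-\widetilde A^*\widetilde X^{-p}\widetilde A=\widetilde Q .
\end{equation}
Put $\omega=(2\|A\|+\|\Delta A\|)\|\Delta A\|$, so that
$\|\widetilde A^*G\widetilde A-A^*GA\|\le\omega\|G\|$ for every matrix $G$.

The next lemma takes the place of the integral representations used in
\cite{Li}. Estimates of this kind for derivatives of powers are known; see
\cite{BS}. Write $(1-z)^{-p}=\sum_{k\ge0}c_kz^k$, where $c_0=1$ and
$c_k=p(p+1)\cdots(p+k-1)/k!$.

\begin{lemma}\label{lem3}
Let $p>0$, $X>0$ and $\lambda=\lambda_{\min}(X)$. For Hermitian $H$ with
$\|H\|<\lambda$,
\[
(X+H)^{-p}=\sum_{k\ge0}T_k(H),\qquad
\|T_k(H)\|\le c_k\lambda^{-p-k}\|H\|^k,
\]
where $T_k$ is a homogeneous polynomial map of degree $k$. Consequently
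$\|X^{-p}-Y^{-p}\|\le p\,m^{-p-1}\|X-Y\|$ whenever $X,Y\ge mI>0$.
\end{lemma}

\begin{proof}
By scaling, assume $X\le I$. Then $S=I-X$ has norm $1-\lambda$, and
$(X+H)^{-p}=\sum_jc_j(S-H)^j$. Multiply out, and let $T_k(H)$ collect the
products with exactly $k$ factors $H$. All $c_j$ are positive, so replacing $S$
and $-H$ by their norms gives a termwise majorant. This majorant is the
convergent series
\[
\sum_jc_j(1-\lambda+\|H\|)^j=(\lambda-\|H\|)^{-p}
=\sum_kc_k\lambda^{-p-k}\|H\|^k,
\]
which proves the first assertion. In particular, the derivative $T_1$ of
$X\mapsto X^{-p}$ has norm at most $p\lambda^{-p-1}$. The mean value inequality
on the segment from $X$ to $Y$ gives the second assertion.
\end{proof}

\begin{theorem}[{Li \cite[Theorem 4.2]{Li}}]
Let $p>1$, $\Delta Q=0$ and $\|A\|+\|\Delta A\|<\sqrt{a^{p+1}/p}$. Then
Eqs.~\eqref{eq} and \eqref{pert} have unique solutions $X$ and $\widetilde X$, and
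\[
\frac{\|\widetilde X-X\|}{\|X\|}\le\frac{\omega}{a^{p+1}-p\|A\|^2}.
\]
\end{theorem}

\begin{proof}
Since $1/p<p^p/(p-1)^{p+1}$, Theorem \ref{thm1} applies to both equations. We
have $X,\widetilde X\ge aI$ and
\[
\widetilde X-X=A^*(\widetilde X^{-p}-X^{-p})A
+\big(\widetilde A^*\widetilde X^{-p}\widetilde A-A^*\widetilde X^{-p}A\big).
\]
By Lemma \ref{lem3},
$\|\widetilde X-X\|\le p\|A\|^2a^{-p-1}\|\widetilde X-X\|+\omega a^{-p}$.
Rearrange and use $\|X\|\ge a$.
\end{proof}

\section{Perturbation bound for $X-A^*X^{-p}A=Q\;(0<p<1)$}

For $0<p<1$ no shift is needed. We have $r+1/r-2=4\sinh^2(\frac12\log r)$ and
$|\sinh ps|\le p|\sinh s|$. Formula \eqref{sum} holds for any $h$ that is
positive on the two spectra, so together with Lemma \ref{lem1} it gives
\[
D(F(X),F(Y))\le D(X^{-p},Y^{-p})\le p\,D(X,Y)\qquad(X,Y>0).
\]
Thus \eqref{con} holds with $d=D$. As in Theorem \ref{thm1}, Eqs.~\eqref{eq} and
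\eqref{pert} have unique solutions $X$ and $\widetilde X$, which recovers the
result of \cite{LZ}. At the solution $X$, take $Y=X+sW$ with $W$ Hermitian,
divide by $s$ and let $s\downarrow0$. This yields
\[
\|X^{-1/2}A^*T_1(W)AX^{-1/2}\|_F\le p\,\|X^{-1/2}WX^{-1/2}\|_F .
\]
Hence $\mathbf LW=W-A^*T_1(W)A$ is invertible on the Hermitian matrices. This is
the operator $\mathbf L$ of \cite[Section 6]{Li}, where the derivative $T_1$ is
written as an integral. Following that paper, set $B=X^{-p}A$,
$\mathbf PZ=\mathbf L^{-1}(B^*Z+Z^*B)$ and
\begin{gather*}
l=\|\mathbf L^{-1}\|^{-1},\qquad\zeta=\|X^{-1}\|,\qquad\xi=\|X^{-p}\|,\qquad
\sigma=p\zeta\xi\omega/l,\\
\epsilon=\|\Delta Q\|/l+\|\mathbf P\|\,\|\Delta A\|+\xi\|\Delta A\|^2/l,
\end{gather*}
where the operator norms are induced by the spectral norm.

\begin{theorem}\label{thm4}
Let $0<p<1$ and $\eta\ge p\zeta\xi\|A\|^2$. If
\begin{equation}\label{small}
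\sigma<1\quad\text{and}\quad
\zeta\epsilon<\frac{l(1-\sigma)^2}
{l+l\sigma+2\eta+2\sqrt{(l\sigma+\eta)(\eta+l)}},
\end{equation}
then
\[
\|\widetilde X-X\|\le\mu:=\frac{2l\epsilon}{l(1+\zeta\epsilon-\sigma)
+\sqrt{l^2(1+\zeta\epsilon-\sigma)^2-4l\zeta\epsilon(l+\eta)}} .
\]
\end{theorem}

\begin{proof}
We keep the fixed point scheme of \cite{Li} and take the estimates from Lemma
\ref{lem3}. The radicand in $\mu$ is a quadratic in $\zeta\epsilon$. Its smaller
root is the bound in \eqref{small}, and the product of its roots is
$(1-\sigma)^2$. So the radicand is positive and $\zeta\epsilon<1-\sigma$, whence
$\zeta\mu\le2\zeta\epsilon/(1+\zeta\epsilon-\sigma)<1$. Also
\begin{equation}\label{quad}
\zeta(l+\eta)\mu^2-l(1+\zeta\epsilon-\sigma)\mu+l\epsilon=0 .
\end{equation}

For Hermitian $H$ with $\|H\|\le\mu$, we have $X+H>0$. Put
$G_j=\sum_{k\ge j}T_k(H)$ for $j=1,2$. Since $c_k\le p$ for $k\ge1$, Lemma
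\ref{lem3} gives $\|G_j\|\le p\xi(\zeta\mu)^j/(1-\zeta\mu)$. The matrix $X+H$
solves Eq.~\eqref{pert} exactly when $H=f(H)$, where
\[
f(H)=\mathbf P\Delta A+\mathbf L^{-1}\big(\Delta Q+\Delta A^*X^{-p}\Delta A
+\widetilde A^*G_1\widetilde A-A^*G_1A+A^*G_2A\big).
\]
The map $f$ is continuous, and by \eqref{quad}
\[
\|f(H)\|\le\epsilon+\frac{\sigma\mu}{1-\zeta\mu}
+\frac{\eta\zeta\mu^2}{l(1-\zeta\mu)}=\mu .
\]
Brouwer's theorem gives a fixed point $H$ in the ball $\|H\|\le\mu$, and
$X+H=\widetilde X$ by uniqueness.
\end{proof}

\begin{rem}
In \cite[Theorem 6.1]{Li} this bound is stated with $\eta=p\xi\|A\|^2$. Theorem
\ref{thm4} contains that statement when $\zeta\le1$. Without a restriction on
$\zeta$ that statement is false, as Example \ref{ex3} shows.
\end{rem}

\section{Examples}

\begin{example}
Condition \eqref{new} is strictly weaker than \eqref{old}. Let $p=2$ and $Q=I$,
and let $A\ne0$ be singular. Then \eqref{old} means $\|A\|^2<1/2$, whereas
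\eqref{new} means $\|A\|^2\le4$.
\end{example}

\begin{example}
The constant in \eqref{new} cannot be increased for any $p>1$ and $n\ge2$. Take
any $0<a<1-1/p$, and let
\[
Q=aI,\qquad A=\frac1{\sqrt p}\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
g(x)=a+\frac{x^{-p}}p .
\]
Then $\overline\kappa=1/p$, and $\mathrm{diag}(x,g(x))$ is a solution whenever
$x>0$ and $g(g(x))=x$. Since $g(1)<1$, the decreasing function $g$ has a fixed
point $x_0\in(0,1)$, and $(g\circ g)'(x_0)=x_0^{-2p-2}>1$. So $g(g(x))>x$ just
to the right of $x_0$. As $g\circ g$ is bounded, it has another fixed point
$x_1>x_0$. Thus there are at least two solutions. For $n>2$, border $A$ with
zeros.
\end{example}

\begin{example}\label{ex3}
Let $n=1$, $p=1/2$, $A=\widetilde A=\sqrt{0.0005}$, $Q=0.005$ and
$\widetilde Q=0.0121-1/220$. The solutions are $X=0.01$ and
$\widetilde X=0.0121$. Here $l=1.25$, $\zeta=100$, $\xi=10$, $\sigma=0$ and
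$\zeta\epsilon=0.20436\ldots$\,. With $\eta=p\xi\|A\|^2=0.0025$, the bound in
\eqref{small} is $0.914\ldots$, so \eqref{small} holds. However,
$\mu=0.002044\ldots$ is smaller than $|\widetilde X-X|=0.0021$.
\end{example}

\begin{thebibliography}{99}
\bibitem{Bha} R. Bhatia, Matrix Analysis, Springer, New York, 1997.

\bibitem{BS} R. Bhatia, K.B. Sinha, Variation of real powers of positive
operators, Indiana Univ. Math. J. 43 (1994) 913--925.

\bibitem{Bou} P. Bougerol, Kalman filtering with random coefficients and
contractions, SIAM J. Control Optim. 31 (1993) 942--959.

\bibitem{Ed} M. Edelstein, On fixed and periodic points under contractive
mappings, J. London Math. Soc. 37 (1962) 74--79.

\bibitem{FL} A. Ferrante, B.C. Levy, Hermitian solutions of the equation
$X=Q+NX^{-1}N^*$, Linear Algebra Appl. 247 (1996) 359--373.

\bibitem{Has} V.I. Hasanov, Positive definite solutions of the matrix equations
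$X\pm A^*X^{-q}A=Q$, Linear Algebra Appl. 404 (2005) 166--182.

\bibitem{KL} S. Kullback, R.A. Leibler, On information and sufficiency,
Ann. Math. Statist. 22 (1951) 79--86.

\bibitem{Li} J. Li, Solutions and improved perturbation analysis for the matrix
equation $X-A^*X^{-p}A=Q$ $(p>0)$, arXiv:1209.2480, 2012.

\bibitem{LZ} J. Li, Y.H. Zhang, Perturbation analysis of the matrix equation
$X-A^*X^{-p}A=Q$, Linear Algebra Appl. 431 (2009) 1489--1501.

\bibitem{Lim} Y. Lim, Solving the nonlinear matrix equation
$X=Q+\sum_{i=1}^mM_iX^{\delta_i}M_i^*$ via a contraction principle,
Linear Algebra Appl. 430 (2009) 1380--1383.

\bibitem{Sra} S. Sra, Positive definite matrices and the S-divergence,
Proc. Amer. Math. Soc. 144 (2016) 2787--2797.

\bibitem{Zhang} Y.H. Zhang, On Hermitian positive definite solutions of matrix
equation $X-A^*X^{-2}A=I$, J. Comput. Math. 23 (2005) 408--418.
\end{thebibliography}
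\end{document}
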